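# THE EXACT RATE OF FOUR-POINT MIXING IN BILLINGSLEY'S THEOREM ON EMPIRICAL PROCESSES

Claude

*Autonomous unpublished manuscript*

**0. Summary.** Let $Y_n$ be the empirical process of a strictly stationary sequence with a continuous distribution function. In [14], Yoshihara proved that $Y_n$ converges weakly when the strong mixing coefficient is $O(n^{-3-\delta})$. His proof of tightness rests on a fourth moment bound, so it uses only the coefficient $\alpha_4(n)$, which measures the dependence between past and future events involving at most four variables altogether. In this note we determine how far such a hypothesis can be relaxed. For a strong mixing sequence, with no rate imposed on the full coefficient, the condition

$$\alpha_4(n)=O\big(n^{-2}(\log n)^{-5/2}\big)$$

is sufficient for weak convergence. If this rate is multiplied by any factor tending to infinity, tightness can fail. It can fail even though the sequence is absolutely regular, any three of its terms are independent, and the enlarged bound holds for the $k$-point coefficient for every fixed $k$. For the four-point coefficient of absolute regularity, the exact rate in the same sense is $n^{-2}(\log n)^{-2}$.

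**1. The main results.** Let $\{x_j,\ -\infty<j<\infty\}$ be strictly stationary, and let the distribution function $F$ of $x_0$ be continuous. Write $x_i^*=F(x_i)$, $g_t(u)=I(u\le t)-t$ and

$$Y_n(t)=n^{-1/2}\sum_{i=1}^n g_t(x_i^*),\qquad 0\le t\le 1 .\tag{1}$$

We regard $Y_n$ as a random element of $D[0,1]$, and put $w(Y_n,\delta)=\sup_{|s-t|\le\delta}|Y_n(t)-Y_n(s)|$.

For two σ-algebras let

$$\alpha(\mathfrak A,\mathfrak B)=\sup|P(A\cap B)-P(A)P(B)|,\qquad \beta(\mathfrak A,\mathfrak B)=\tfrac12\sup\sum_{i,j}|P(A_i\cap B_j)-P(A_i)P(B_j)| ,$$

where the suprema are over events, respectively finite partitions, from $\mathfrak A$ and $\mathfrak B$. Let $\mathfrak M_U$ be the σ-algebra generated by $x_i$, $i\in U$. The *$k$-point mixing coefficients* are

$$\alpha_k(n)=\sup\alpha(\mathfrak M_U,\mathfrak M_V),\qquad \beta_k(n)=\sup\beta(\mathfrak M_U,\mathfrak M_V),\tag{2}$$

where $U,V$ range over non-empty sets of integers with $\#U+\#V\le k$ and $\min V-\max U\ge n$. Such restrictions on cardinality are customary for random fields (cf. [2]). We have $\alpha_k\le\beta_k$, and we set $\alpha_k(0)=\beta_k(0)=1$.

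The usual coefficients are $\alpha(n)=\sup_k\alpha_k(n)$ and $\beta(n)=\sup_k\beta_k(n)$. The sequence is *strong mixing* (s.m.) if $\alpha(n)\to0$, and *absolutely regular* if $\beta(n)\to0$.

Billingsley (Theorem 22.1 in [1]) and Sen [12] proved the weak convergence of $Y_n$ for $\phi$-mixing sequences by means of fourth moments. Yoshihara [14] extended the method to s.m. sequences, and his argument gives tightness when $\alpha_4(n)=O(n^{-3-\delta})$. Doukhan and Louhichi [6] proved tightness under a bound for covariances of products of four indicators (cf. Proposition 4.1 in [7]). Their bound holds if $\alpha_4(n)=O(n^{-5/2-\delta})$, and this is the weakest condition on $\alpha_4$ that we know from the literature.

For the full coefficient, Shao and Yu [13] required $\alpha(n)=O(n^{-a})$ with $a>1+\sqrt2$, and Rio (Chapter 7 in [11]) required only $a>1$. The theorems below show that for coefficients of finite order the critical exponent is $2$, and they identify the logarithmic correction.

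**Theorem 1.** *Let $\{x_j\}$ be a strictly stationary s.m. sequence with a continuous distribution function. Suppose that*

$$\alpha_4(n)=O\big(n^{-2}(\log n)^{-5/2}\big)\qquad\text{or}\qquad \beta_4(n)=O\big(n^{-2}(\log n)^{-2}\big).\tag{3}$$

*Then $Y_n$ converges weakly in $D[0,1]$ to the centered Gaussian random function $Y$ with*

$$EY(s)Y(t)=\sum_{i=-\infty}^{\infty}Eg_s(x_0^*)g_t(x_i^*).\tag{4}$$

*The series is absolutely convergent, and $Y$ has continuous paths with probability one.*

**Theorem 2.** *Let $h(n)\to\infty$. There is a strictly stationary, absolutely regular sequence of variables uniformly distributed on $[0,1]$ such that*

(i) *any three of the variables are independent;*

(ii) *the finite-dimensional distributions of $Y_n$ converge to those of the Brownian bridge;*

(iii) *$\{Y_n\}$ is not tight in $D[0,1]$;*

(iv) *$\alpha_k(n)=O\big(h(n)\,n^{-2}(\log n)^{-5/2}\big)$ for every fixed $k$.*

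*There is also such a sequence with* (iv) *replaced by $\beta_k(n)=O\big(h(n)\,n^{-2}(\log n)^{-2}\big)$ for every fixed $k$.*

Thus nothing is gained by passing from four variables to any larger fixed number, or even to all fixed numbers at once. In particular, Rio's theorem becomes false if its hypothesis is imposed on each $\alpha_k$ separately, with constants depending on $k$.

The same proofs give the size of the Kolmogorov statistic just beyond the critical rates. Here the s.m. condition is not assumed.

**Theorem 3.** *Let $0\le\gamma<1$. If a strictly stationary sequence with a continuous distribution function satisfies*

$$\alpha_k(n)=O\big(n^{-2}(\log n)^{4\gamma-5/2}\big)\qquad\text{or}\qquad \beta_k(n)=O\big(n^{-2}(\log n)^{4\gamma-2}\big)\tag{5}$$

*for $k=4$, then $E\sup_t|Y_n(t)|^4=O((\log n)^{4\gamma})$.*

*Conversely, for each of the two conditions in* (5), *there is a strictly stationary sequence of uniform variables which satisfies it for every fixed $k$, has properties* (i)–(iii), *and obeys*

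$$\liminf_{j\to\infty}P\big(w(Y_{n_j},\delta_j)\ge c(\log n_j)^{\gamma}\big)>0\tag{6}$$

*for some $c>0$, $n_j\to\infty$ and $\delta_j\to0$.*

The case $\gamma=0$ shows that the s.m. condition cannot be dropped from Theorem 1, even as far as tightness is concerned.

Several tools are borrowed. The summation of covariances by random signs is due to Rio [11]. The logarithm in Lemma 1(b) is that of the triangular projection [9]. The dyadic argument of Lemma 4 is the Rademacher–Menshov argument, which Rio also applies to $Y_n$; we apply it to the *square* of an increment. The use of a conjugate kernel to produce large partial sums goes back to Menshov's example (cf. [8]). Stationary sequences with tuplewise independence which violate the central limit theorem were constructed by Bradley and Pruss [4]. In our examples that theorem holds and only tightness fails.

**2. Lemmas.** Passing from $x_i$ to $x_i^*$ does not increase the coefficients. So in Sections 2 and 3 we take $x_i$ to be uniform on $[0,1]$. In this section the only mixing assumption is

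$$\alpha_4(n)=O(n^{-3/2}),\tag{7}$$

which follows from either of the conditions (5). The letter $K$ stands for constants which may change from line to line. In Sections 2 and 3 they may depend on the constants in the mixing assumptions.

For an interval $A$ of length $|A|$ put

$$z_i(A)=I(x_i\in A)-|A|,\qquad Y_n(A)=n^{-1/2}\sum_{i=1}^n z_i(A).$$

Let $\mathcal D_j$ be the family of intervals $((m-1)2^{-j},m2^{-j}]$, $1\le m\le 2^j$, and let $\pi_jt=2^{-j}\lfloor 2^jt\rfloor$.

For a finite sequence $\xi=(\xi_1,\xi_2,\dots)$ of bounded random variables define

$$|\xi|_s=\operatorname{ess\,sup}\sum_m|\xi_m|,\qquad |\xi|_v=\operatorname{ess\,sup}\sum_m|\xi_m-\xi_{m-1}|\qquad(\xi_0=0).$$

Taking expectations term by term increases neither norm. For termwise products we have

$$|\xi|_v\le2|\xi|_s,\qquad |\xi\eta|_s\le|\xi|_s|\eta|_v,\qquad |\xi\eta|_v\le2|\xi|_v|\eta|_v .\tag{8}$$

**Lemma 1.** *Let $\xi$ be $\mathfrak A$-measurable, let $\eta$ be $\mathfrak B$-measurable, and put $\Gamma(\xi,\eta)=|\sum_m\operatorname{Cov}(\xi_m,\eta_m)|$. Then*

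(a) $\Gamma(\xi,\eta)\le4\alpha(\mathfrak A,\mathfrak B)\,|\xi|_s|\eta|_s$;

(b) $\Gamma(\xi,\eta)\le4(j+1)\alpha(\mathfrak A,\mathfrak B)\,|\xi|_s|\eta|_v$, *if the sequences have $2^j$ terms;*

(c) $\Gamma(\xi,\eta)\le2\beta(\mathfrak A,\mathfrak B)\,|\xi|_s|\eta|_v$.

**Proof.** The sum of covariances is the average of $\operatorname{Cov}(\sum\varepsilon_m\xi_m,\sum\varepsilon_m\eta_m)$ over all signs $\varepsilon_m=\pm1$. Hence (a) follows from the standard inequality $|\operatorname{Cov}(X,X')|\le4\alpha\|X\|_\infty\|X'\|_\infty$.

For (b), put $d_m=\eta_m-\eta_{m-1}$, so that the sum equals $\sum_{m'\le m}\operatorname{Cov}(\xi_m,d_{m'})$. The diagonal terms are covered by (a). For each pair $m'<m$ there is exactly one dyadic block of $\{1,\dots,2^j\}$ having $m'$ in its left half and $m$ in its right half. For each of the $j$ block sizes, apply (a) to the sums of $\xi$ over the right halves and the sums of $d$ over the left halves. This gives (b).

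For (c), integrate $\sum_m\xi_m\eta_m$ against the difference between the joint law of $(\xi,\eta)$ and the product of its marginals. The integrand is bounded by $|\xi|_s|\eta|_v$ under both laws, and the difference has total variation norm at most $2\beta$. ∎

**Lemma 2.** *If $A_1,\dots,A_r$ are disjoint intervals of total length $\tau$, then $\sum_mEY_n(A_m)^2\le K\tau^{1/3}$.*

**Proof.** By Lemma 1(a) and the trivial bound, $|\sum_mEz_0(A_m)z_i(A_m)|\le\min\{\tau,4\alpha_4(i)\}$. By (7), the sum of these minima over $i\ge0$ is at most $K\tau^{1/3}$. ∎

From now on $n$ is large, and

$$L=\lceil\log_2n\rceil,\qquad a_n=\max_{n^{1/4}\le i\le n}i^2\alpha_4(i),\qquad b_n=\max_{n^{1/4}\le i\le n}i^2\beta_4(i),$$

$$e_n=n^{-1/4}L+\min\{L^{1/2}a_n,\ b_n\}.$$

The next lemma takes the place of the fourth moment lemma in [14].

**Lemma 3.** *Let $j\le L$, and let $A_1,\dots,A_{2^j}$ be the members of $\mathcal D_j$ from left to right. Let $B_1,\dots,B_{2^j}$ be intervals, possibly empty, of length at most $\tau$, such that $|(z_0(B_m))_m|_v\le4$. Then*

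$$\sum_mEY_n(A_m)^2Y_n(B_m)^2\le K(\tau^{1/3}+e_n).\tag{9}$$

*In particular,*

$$\sum_{A\in\mathcal D_j}EY_n(A)^4\le K(2^{-j/3}+e_n).\tag{10}$$

**Proof.** The joint cumulant of four centered variables is the expectation of their product minus the three products of second moments. By multilinearity, Schwarz's inequality and Lemma 2, the left side of (9) is at most

$$K\tau^{1/3}+n^{-2}\sum_{1\le i_1,\dots,i_4\le n}Q(i_1,i_2,i_3,i_4),\tag{11}$$

where

$$Q=\Big|\sum_m\operatorname{cum}\big(z_{i_1}(A_m),z_{i_2}(A_m),z_{i_3}(B_m),z_{i_4}(B_m)\big)\Big| .$$

Fix the four indices and call these four sequences $\zeta^1,\dots,\zeta^4$. The first two have $s$-norm at most $2$, and all have $v$-norm at most $4$. In particular $Q\le K$. Let $d=|i_1-i_2|$, and let $\rho$ be the difference between the largest and the smallest index. We claim that

$$Q\le KL\,\alpha_4(\lceil\rho/3\rceil),\qquad Q\le K\beta_4(\lceil\rho/3\rceil),\qquad Q\le K\alpha_4(\lceil d/3\rceil).\tag{12}$$

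Each bound is trivial if the argument of the coefficient is $0$.

Arrange the indices in increasing order, and cut them at a gap into a left and a right group. The cumulant is the covariance of the left product and the right product, minus those products of two second moments in which at least one moment links the two groups. In each such product, a linking moment is a covariance across the gap. The other moment is a non-random sequence, which may be absorbed into either argument of that covariance. Hence $Q$ is at most a sum of four expressions $\Gamma(\xi,\eta)$ taken across the gap.

First cut at the largest gap, whose length is at least $\rho/3$. In each $\Gamma$, the argument containing $\zeta^1$ has bounded $s$-norm and the other has bounded $v$-norm, by (8). Lemma 1(b) and (c) give the first two bounds in (12).

Next cut at the largest gap lying between $i_1$ and $i_2$, whose length is at least $d/3$. Now $\zeta^1$ and $\zeta^2$ can be placed in different arguments of each $\Gamma$. This is automatic for the covariance of the two products. In $E\zeta^1\zeta^2\,E\zeta^3\zeta^4$ we use the first factor as the covariance. In the remaining products each moment contains exactly one of $\zeta^1,\zeta^2$, and we absorb the non-random factor into the argument $\zeta^3$ or $\zeta^4$. Both arguments then have bounded $s$-norm, and Lemma 1(a) gives the third bound.

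There are at most $Kn(\rho+1)^2$ quadruples with a given $\rho$. There are at most $Kn(\rho+1)$ with given $\rho$ and given $d<\rho$, because then one of $i_3,i_4$ is extreme and has at most two possible values once the other indices are chosen.

The quadruples with $\rho<3n^{1/4}$ contribute at most $Kn^{7/4}$ to $\sum Q$. By the second bound in (12), the others contribute at most $Kn^2b_n$. We can also divide these others into three classes.

Those with $d=\rho$ contribute at most $Kn^2a_n$, by the third bound. Those with $d<3n^{1/4}$ contribute, by the first bound and (7), at most

$$Kn\cdot n^{1/4}L\sum_{\rho\le n}\rho^{-1/2}\le Kn^{7/4}L .$$

Those with $3n^{1/4}\le d<\rho$ contribute at most

$$Kna_n\sum_{\rho\le n}\rho\sum_{d\ge1}\min\{d^{-2},L\rho^{-2}\}\le Kn^2L^{1/2}a_n ,$$

since $\sum_{d\ge1}\min\{d^{-2},u^2\}\le2u$. Thus $\sum Q\le Kn^2e_n$, and (9) follows from (11). Taking $B_m=A_m$ gives (10). ∎

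Put $l=l(n)=\lceil9\log_2L\rceil$, which is less than $L$ for large $n$. For $J=(a,b]\in\mathcal D_l$ let

$$O_n(J)=\sup_{a\le t<b}|Y_n(t)-Y_n(a)| .$$

**Lemma 4.** *For all large $n$,*

$$\sum_{J\in\mathcal D_l}EO_n(J)^4\le K(1+L^2e_n),\tag{13}$$

$$\max_{J\in\mathcal D_l}EO_n(J)^2\le K/L,\tag{14}$$

*and, for $0\le r\le l'\le l$,*

$$E\sup_t|Y_n(\pi_{l'}t)-Y_n(\pi_rt)|^4\le K(2^{-r/3}+l^4e_n).\tag{15}$$

**Proof.** The interval $(\pi_{j-1}t,\pi_jt]$ is empty or belongs to $\mathcal D_j$. Hence (15) follows from (10) and Minkowski's inequality.

Let $j>l$. For $A\in\mathcal D_j$ contained in $J\in\mathcal D_l$, let $B_A$ be the part of $J$ to the left of $A$. As $A$ runs through $\mathcal D_j$ from left to right, $I(x_0\in B_A)$ equals $1$ on one consecutive range at most, and $|B_A|$ has variation at most $2$. So Lemma 3 applies to these intervals with $\tau=2^{-l}\le L^{-9}$.

For $J=(a,b]$ and $a\le t<b$ put $X_j=Y_n(\pi_jt)-Y_n(a)$. Then $X_l=0$. Each difference $X_j^2-X_{j-1}^2$ is zero or equals $Y_n(A)^2+2Y_n(A)Y_n(B_A)$ for some $A\in\mathcal D_j$, $A\subset J$. Summing these differences and using Schwarz's inequality, we get

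$$X_L^4\le L\sum_{j=l+1}^L\ \sum_{A\in\mathcal D_j,\,A\subset J}\{2Y_n(A)^4+8Y_n(A)^2Y_n(B_A)^2\}.$$

The right side does not depend on $t$. By Lemma 3, the sum of its expectations over $J$ is at most $KL^2(L^{-3}+e_n)$.

Since the empirical distribution function is monotone,

$$|Y_n(t)-Y_n(\pi_Lt)|\le\max_{A\in\mathcal D_L,\,A\subset J}|Y_n(A)|+n^{-1/2}.$$

Together with (10), this proves (13). The same decomposition, without squaring, gives

$$O_n(J)\le2\sum_{j=l+1}^L\Big\{\sum_{A\in\mathcal D_j,\,A\subset J}Y_n(A)^2\Big\}^{1/2}+n^{-1/2}.$$

By Lemma 2, the right side has $L^2$-norm at most $KL2^{-l/6}+n^{-1/2}\le KL^{-1/2}$. This is (14). ∎

**3. Proof of Theorem 1.** We begin with the finite-dimensional distributions. Since $\sum\alpha_4(n)<\infty$, the series (4) converges absolutely. Let $f$ be a finite linear combination of the $g_t$, and let $S_n=\sum_{i=1}^nf(x_i)$. Then $ES_n^2/n$ tends to the variance $\sigma^2$ prescribed by (4). Cutting each cumulant at its largest gap, as in Lemma 3, we obtain

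$$ES_n^4\le3(ES_n^2)^2+K\|f\|_\infty^4\,n\sum_{\rho=0}^{n}(\rho+1)^2\alpha_4(\lceil\rho/3\rceil)=O(n^2).$$

If $\sigma=0$, then $n^{-1/2}S_n\to0$ in probability. If $\sigma>0$, then $S_n^2/ES_n^2$ is uniformly integrable, and we use the theorem of Denker [5] and Mori and Yoshihara [10]. It states that, for a centered, square integrable, strictly stationary s.m. sequence with $ES_n^2\to\infty$, this uniform integrability implies that $S_n/(ES_n^2)^{1/2}$ is asymptotically standard normal. So the finite-dimensional distributions converge to those of $Y$.

We turn to tightness. Either condition in (3) gives $e_n\le KL^{-2}$. Hence the left side of (13) is bounded by a constant $K_0$, and $l^4e_n\to0$. The s.m. condition will turn this bound on the oscillations into convergence to zero.

Fix $\varepsilon>0$ and an integer $q\ge3$. Put $m=\lfloor n/q\rfloor$ and $l'=l(m)\le l(n)$. For $1\le a\le q$ and $J\in\mathcal D_{l'}$, let $O^{(a)}(J)$ be the quantity $O_m(J)$ computed from $x_{(a-1)m+1},\dots,x_{am}$. Then

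$$\sup_t|Y_n(t)-Y_n(\pi_{l'}t)|\le q^{-1/2}\max_J\sum_{a=1}^qO^{(a)}(J)+qn^{-1/2}.\tag{16}$$

Suppose that $\sum_aO^{(a)}(J)>3\varepsilon q^{1/2}$ for some $J$. Then either one term exceeds $\varepsilon q^{1/2}$, or at least three terms exceed $\eta=\varepsilon q^{-1/2}$. By (13), the first alternative has probability at most $K_0\varepsilon^{-4}q^{-1}$. The second implies that, for some $a$ and some $a'\ge a+2$, the event

$$E_{a,a'}=\{O^{(a)}(J)>\eta\ \text{ and }\ O^{(a')}(J)>\eta\ \text{ for some }J\}$$

occurs.

Let $\nu_a$ be the number of $J$ with $O^{(a)}(J)>\eta$. By (13), $E\nu_a\le K_0\eta^{-4}$. For $G>0$ put $\xi^{(a)}_J=I(O^{(a)}(J)>\eta,\ \nu_a\le G)$, so that $|\xi^{(a)}|_s\le G$. By Lemma 1(a),

$$\begin{aligned}P(E_{a,a'})&\le 2K_0\eta^{-4}G^{-1}+\sum_JE\xi^{(a)}_J\xi^{(a')}_J\\&\le2K_0\eta^{-4}G^{-1}+4G^2\alpha(m)+G\max_JP(O_m(J)>\eta).\end{aligned}$$

The last two terms tend to zero, by the s.m. condition and (14). Since $G$ is arbitrary, $P(E_{a,a'})\to0$.

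From (15) and (16) we now obtain, for every fixed $r$,

$$\limsup_{n\to\infty}P\big(\sup_t|Y_n(t)-Y_n(\pi_rt)|>5\varepsilon\big)\le K\varepsilon^{-4}(q^{-1}+2^{-r/3}).$$

Here $K$ does not depend on $q$, so we may let $q\to\infty$. Moreover,

$$w(Y_n,2^{-r})\le2\sup_t|Y_n(t)-Y_n(\pi_rt)|+\max_{A\in\mathcal D_r}|Y_n(A)| .$$

In view of (10), it follows that $\limsup_nP(w(Y_n,2^{-r})>11\varepsilon)\le K\varepsilon^{-4}2^{-r/3}$. By Theorem 15.5 in [1], $\{Y_n\}$ is tight and its weak limits have continuous paths. ∎

**4. A finitely dependent sequence.** In this section we construct a sequence whose empirical process oscillates at one sample size. Here $K$ is an absolute constant, $K_k$ depends only on $k$, and $M$ is an integer larger than a suitable absolute constant. Put $\Lambda=\log M$.

Identify $[0,1)$ with the circle, and let

$$\Delta(y)=2\sum_{\nu=1}^{M-1}\Big(1-\frac\nu M\Big)\cos2\pi\nu y,\qquad H(y)=2\sum_{\nu=1}^{M-1}\Big(1-\frac\nu M\Big)\sin2\pi\nu y .$$

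Thus $1+\Delta$ is Fejér's kernel and $H$ is its conjugate. Both $\Delta$ and $H$ have integral zero and are bounded by $M$. Also $\Delta\ge-1$ and $\|\Delta\|_1\le2$.

Suppose that a sequence $(c_\nu)$ vanishes for $|\nu|\ge M$, is bounded by $1$, and has total variation at most $8$. Partial summation gives

$$\Big|\sum_\nu c_\nu e^{2\pi i\nu y}\Big|\le K\min\{M,|y|^{-1}\}\qquad(|y|\le\tfrac12),\tag{17}$$

and the right side has integral at most $K\Lambda$. The Fourier coefficients $\hat H(\nu)$ are bounded by $1$ and have total variation at most $4$. In particular $\|H\|_1\le K\Lambda$.

For functions on the circle write

$$[f_1,\dots,f_s](v_1,\dots,v_s)=\int_0^1\prod_{a=1}^sf_a(v_a-t)\,dt .$$

The $L^1$-norm of this function is at most $\prod\|f_a\|_1$. For $1\le a<b\le4$, let $G_{ab}$ be the bracket of four functions with $\Delta$ in the places $a,b$ and $H$ in the other two.

The function $\Delta+iH$ has only positive frequencies, so every bracket $[\Delta+iH,\dots,\Delta+iH]$ vanishes. Taking real parts for $s=2$ and $s=4$, we get

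$$[H,H]=[\Delta,\Delta],\qquad [H,H,H,H]=\sum_{a<b}G_{ab}-[\Delta,\Delta,\Delta,\Delta].\tag{18}$$

If the variables of a function $p$ are divided into two groups $U,V$, let $\|p\|_{U,V}$ be the supremum of $|\int f(v_U)g(v_V)p(v)\,dv|$ over real $f,g$ bounded by $1$. It is at most $\|p\|_1$.

**Lemma 5.** *We have $\|G_{ab}\|_1\le K\Lambda^2$. If $U,V$ are non-empty and $a,b$ belong to the same group, then $\|G_{ab}\|_{U,V}\le K\Lambda$.*

**Proof.** The first assertion is clear. For the second we may suppose that $\{a,b\}=\{1,2\}\subset U$.

If $V$ has one element, the integral in question is at most

$$\|\Delta\|_1^2\,\|H\|_1\int\Big|\int g(v)H(v-t)\,dv\Big|\,dt .$$

The last integral is at most $1$ by Parseval's formula, which gives the assertion.

If $V=\{3,4\}$, put $\varphi(t)=\iint f(v_1,v_2)\Delta(v_1-t)\Delta(v_2-t)\,dv_1dv_2$, so that $|\varphi|\le4$. Put also $H_y(u)=H(u)H(u+y)$. Substituting $v_4=v_3+y$ and using Parseval's formula, we see that the integral is at most

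$$\int\|\varphi*H_y\|_1\,dy\le4\int\max_m|\hat H_y(m)|\,dy .$$

Now $\hat H_y(m)=\sum_\nu\hat H(m-\nu)\hat H(\nu)e^{2\pi i\nu y}$, and (17) applies to this sum uniformly in $m$. ∎

Let $0<\lambda\le\frac12$, let $R$ be an integer with $1\le R\le\Lambda$, and put $D=M^4$ and $N=RD$. Define $\mu,\kappa>0$ by

$$\mu^3=\frac{2\lambda^3}{(D-1)(D-2)},\qquad R\kappa^2=\frac{\lambda^2}{D-1}-\mu^2 .\tag{19}$$

Then

$$\mu\le2\lambda D^{-2/3},\qquad \tfrac12\lambda N^{-1/2}\le\kappa\le2\lambda N^{-1/2}.\tag{20}$$

A *block* consists of $N$ consecutive sites, divided into $R$ *segments* of $D$ consecutive sites. It carries the following mutually independent random objects:

- uniform points $T,T_1,\dots,T_R$ of the circle;
- symmetric signs $\varepsilon_0,\varepsilon_1,\dots,\varepsilon_R$;
- for each segment, a uniformly random arrangement $(u_i)$ of the points $0,1/D,\dots,(D-1)/D$ over its sites.

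Put $W_r=R^{1/2}\{\varepsilon_r-(\varepsilon_1+\dots+\varepsilon_R)/R\}$. Then

$$\sum_{r=1}^RW_r=0,\qquad |W_r|\le2R^{1/2},\qquad EW_rW_{r'}=R\,I(r=r')-1 .\tag{21}$$

To a site $i$ of the $r$-th segment attach the random function

$$\psi_i(y)=\lambda\Delta(y-u_i)-\mu\Delta(y-T_r)+\kappa\{\varepsilon_0H(y-T)+W_r\Delta(y-T)\}.\tag{22}$$

By (20), the sum of the second and third terms is at most $\frac12$ in absolute value. Hence $1+\psi_i$ is a probability density.

The part containing $H$ will produce the oscillation. The part containing $W_r$ cancels, through (18), the largest dependence between different segments. The first two terms remove the dependence of orders two and three within a segment.

Let $q\ge1$ be an integer. Mark each integer independently with probability $1/(qN)$. Lay a block on $m+1,\dots,m+N$ whenever $m$ is marked and none of $m-N+1,\dots,m-1$ is marked. These blocks are disjoint. Each uses its own independent copy, attached to $m$, of the objects above. Put $\psi_i=0$ at the uncovered sites.

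Given all this, let the variables $y_i$ be independent with densities $1+\psi_i$. The sequence $\{y_i\}$ is strictly stationary.

**Lemma 6.** *The $y_i$ are uniform, and any three of them are independent. The coefficients of $\{y_i\}$ satisfy $\beta(1)\le3/q$, and $\beta(n)=0$ for $n\ge2N$. Moreover, for all $k$ and all $n\ge1$,*

$$\alpha_k(n)\le K_k\lambda^4\Lambda^{3/2}\max(n,D)^{-2}\qquad\text{if }R=\lceil\Lambda^{1/2}\rceil,\tag{23}$$

$$\beta_k(n)\le K_k\lambda^4\Lambda^{2}\max(n,D)^{-2}\qquad\text{if }R=1.\tag{24}$$

**Proof.** The function $\psi_i$ depends only on the marks and objects attached to the integers in $(i-2N,i)$. So $\beta(2N)=0$.

Erasing the marks at $-N+1,\dots,0$ changes the sequence with probability at most $1/q$, and it makes $\{y_i,\ i\le0\}$ independent of $\{y_i,\ i\ge1\}$. Comparing the joint law and the two marginal laws before and after the erasure gives $\beta(1)\le3/q$.

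For a finite set $S$ of sites put $p_S(v)=E\prod_{i\in S}\psi_i(v_i)$, with $p_\emptyset=1$. The joint density of $\{y_i,\ i\in S\}$ is $\sum_{S'\subset S}p_{S'}$.

We first compute $p_S$ conditionally on the marks, for $s$ distinct sites of one block. The three terms of (22) form three independent families of mean zero. So $p_S$ is a sum of products of their moments, taken over all ways of assigning the sites to the three families. A family receiving exactly one site gives a factor zero.

*The first family.* For $s$ sites of one segment, inclusion–exclusion gives

$$E\prod_{i\in S}\Delta(v_i-u_i)=\frac{1}{D(D-1)\cdots(D-s+1)}\sum_{\mathcal P}\prod_{B\in\mathcal P}\Big\{(-1)^{\#B-1}(\#B-1)!\sum_u\prod_{i\in B}\Delta(v_i-u)\Big\},$$

where $\mathcal P$ runs over the partitions of $S$ and $u$ over the $D$ equally spaced points. For $\#B\le3$ the sum over $u$ equals $D[\Delta,\dots,\Delta]$, since the summand is a trigonometric polynomial of degree less than $D$. In particular, partitions containing a singleton contribute nothing.

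Hence the moments of orders two and three of the first family are

$$-\frac{\lambda^2}{D-1}[\Delta,\Delta]\qquad\text{and}\qquad\frac{2\lambda^3}{(D-1)(D-2)}[\Delta,\Delta,\Delta]$$

if the sites lie in one segment, and zero otherwise. A partition without singletons has at most $s/2$ parts, and different segments are independent. So every moment of order $s$ has $L^1$-norm at most $K_s(\lambda D^{-1/2})^s$.

*The second family.* The moments of orders two and three are $\mu^2[\Delta,\Delta]$ and $-\mu^3[\Delta,\Delta,\Delta]$ if the sites lie in one segment, and zero otherwise. Every moment of order $s$ has $L^1$-norm at most $(2\mu)^s\le K_s(\lambda D^{-1/2})^s$.

*The third family.* The odd moments vanish, as one sees by reversing all the signs. By (18) and (21), the second moment is $R\kappa^2[\Delta,\Delta]$ if the two sites lie in one segment, and zero otherwise. For four sites in the segments $r_1,\dots,r_4$, the same formulas show that the moment is

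$$R\kappa^4\sum_{a<b,\ r_a=r_b}G_{ab}+\kappa^4\big(EW_{r_1}W_{r_2}W_{r_3}W_{r_4}-1\big)[\Delta,\Delta,\Delta,\Delta].$$

The last term has $L^1$-norm at most $K\kappa^4R^2\le K\lambda^4D^{-2}$. Every moment of order $s$ has $L^1$-norm at most $(K\kappa\Lambda)^s$.

By (19), the three second moments add up to zero, and so do the three third moments. Therefore

$$p_S=0\quad(1\le\#S\le3),\qquad \|p_S\|_1\le K_s(\lambda\Lambda D^{-1/2})^s\quad(\#S=s).\tag{25}$$

For four sites, $p_S$ consists of the three fourth moments and of products of two second moments. Each second moment has $L^1$-norm at most $K\lambda^2/D$. Thus

$$\Big\|p_S-R\kappa^4\sum_{a<b,\ r_a=r_b}G_{ab}\Big\|_1\le K\lambda^4D^{-2}.$$

We have $R\kappa^4\le16\lambda^4/(RD^2)$, and two sites at distance at least $D$ never share a segment. So Lemma 5 gives, for $\#S=4$,

$$\|p_S\|_1\le K\lambda^4D^{-2}(1+\Lambda^2/R),\tag{26}$$

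$$\|p_S\|_{U,V}\le K\lambda^4D^{-2}(1+\Lambda/R)\qquad\text{if }S=U\cup V,\ \ \min V-\max U\ge D.\tag{27}$$

Now let $S$ be arbitrary. Given the marks, $p_S$ vanishes if $S$ contains an uncovered site, and otherwise it factorizes over the blocks. So (25)–(27) hold conditionally on the marks, and hence unconditionally. The first part of (25) says that any three of the $y_i$ are independent and uniform.

Finally, let $U,V$ be as in (2). The joint density of the two groups, minus the product of their densities, is

$$\sum\,(p_S-p_{S\cap U}\,p_{S\cap V}),$$

where the sum is over the sets $S\subset U\cup V$ meeting both $U$ and $V$. The $\|\cdot\|_{U,V}$-norm of this function bounds the α-coefficient of the two groups, and its $L^1$-norm bounds their β-coefficient. By (25) and $D=M^4$, the terms with $\#S\ge5$ have $L^1$-norm at most $K_k\lambda^4D^{-2}$. The terms with $\#S\le3$ vanish, and those with $\#S=4$ equal $p_S$.

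Only $n<2RD$ needs to be considered. If $R=1$, then (26) gives (24). If $R=\lceil\Lambda^{1/2}\rceil$, then (26) gives (23) for $n<D$. For $D\le n<2RD$, (27) gives

$$\alpha_k(n)\le K_k\lambda^4\Lambda^{1/2}D^{-2}\le K_k\lambda^4\Lambda^{3/2}n^{-2}.\qquad ∎$$

**5. Proofs of Theorems 2 and 3.** Under either condition in (5) with $k=4$, we have $e_n=O(L^{4\gamma-2})$. By (13), and by (15) with $r=0$ and $l'=l$,

$$E\sup_t|Y_n(t)|^4=O(1+L^2e_n)=O(L^{4\gamma}).$$

This is the first assertion of Theorem 3.

We construct all the examples together. For Theorem 2 put $\gamma=0$ and $q_j=2^j$. For Theorem 3 put $q_j=1$. Let $\{y_i^{(j)}\}$, $j\ge1$, be independent sequences as in Section 4, with parameters $M_j$, $R_j$, $q_j$ and

$$\lambda_j=2^jq_j^{1/2}\Lambda_j^{\gamma-1}.\tag{28}$$

For the assertions on $\alpha_k$, take $R_j=\lceil\Lambda_j^{1/2}\rceil$ and put $\theta=5/2$, $c_k=\alpha_k$. For those on $\beta_k$, take $R_j=1$ and put $\theta=2$, $c_k=\beta_k$.

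Let $M_j$ increase so fast that $\lambda_j\le\frac12$ and $D_{j+1}^{1/2}\ge2N_j$. For Theorem 2, require also that $h(n)\ge q_j^2$ for all $n\ge D_j^{1/2}$.

Let $\chi_i$ be independent labels, independent of all these sequences, with $P(\chi_i=j)=2^{-j}$. Define

$$x_i=y_i^{(\chi_i)} .$$

This sequence is strictly stationary. Given the labels, any three of its terms are independent and uniform. This proves (i).

*Finite-dimensional distributions.* Let $f$ be bounded, with $\int_0^1f=0$. For each $m$, both $f(x_i)I(\chi_i\le m)$ and $f(x_i)I(\chi_i>m)$ are centered orthogonal stationary sequences. Their variances are $(1-2^{-m})\int f^2$ and $2^{-m}\int f^2$. The first sequence is finitely dependent, so it satisfies the central limit theorem. Letting $m\to\infty$, we see that $n^{-1/2}\sum_{i\le n}f(x_i)$ is asymptotically $N(0,\int f^2)$. This proves (ii).

*Mixing coefficients.* We use the following fact (Theorem 5.1 in [3]). If the σ-algebras $\mathfrak A_j\vee\mathfrak B_j$ are independent, then

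$$\alpha\Big(\bigvee_j\mathfrak A_j,\bigvee_j\mathfrak B_j\Big)\le\sum_j\alpha(\mathfrak A_j,\mathfrak B_j),$$

and the same holds for $\beta$.

Let $U,V$ be as in (2). The conditional law of each group depends only on its own labels, and the two sets of labels are independent. So the joint law minus the product of the marginals is the average, over the labels, of the corresponding conditional difference.

Given the labels, apply the fact just stated, with $\mathfrak A_j$ and $\mathfrak B_j$ generated by the $y_i^{(j)}$ at the sites of $U$ and of $V$ having label $j$. By Lemma 6,

$$\beta(n)\le\sum_{j:\,2N_j>n}3/q_j .$$

So the examples for Theorem 2 are absolutely regular.

Furthermore, the $j$-th term vanishes unless at least four of the sites have label $j$. This has probability at most $\binom k42^{-4j}$. Hence (23), (24) and (28) give

$$c_k(n)\le K_k\sum_{j:\,2N_j>n}q_j^2\,\Lambda_j^{4\gamma-\theta}\max(n,D_j)^{-2}.\tag{29}$$

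Since $\lambda_j\le1$, we have $q_j^2\Lambda_j^{4\gamma}\le2^{-4j}\Lambda_j^4$. So the terms of (29) with $D_j>n^2$ add up to $O(n^{-3})$. There is at most one other term. It satisfies $D_j^{1/2}\le n<2N_j$, so that $\Lambda_j/\log n$ lies between two positive absolute constants. This term is therefore at most

$$Kq_j^2\,n^{-2}(\log n)^{4\gamma-\theta}.$$

Here $q_j^2\le h(n)$ for Theorem 2, and $q_j=1$ for Theorem 3. The required mixing rates follow.

*Oscillation.* Fix $j$, and omit it as a subscript of the parameters. Put $n=n_j=2qN$ and $\delta=\delta_j=M^{-1/2}$.

Let $\Omega_j$ be the event that, in the construction of $\{y_i^{(j)}\}$, exactly one of $-2N,\dots,n$ is marked, this mark lies in $\{0,\dots,n-N\}$, and the block following it has $T\le\frac12$. Then

$$P(\Omega_j)=\frac{n-N+1}{2qN}\Big(1-\frac1{qN}\Big)^{n+2N}\ge2^{-9}.$$

On $\Omega_j$, exactly one block of $\{y_i^{(j)}\}$ meets $\{1,\dots,n\}$, and it is contained in that set. Put $A=(T,T+\delta]$. Let $\mathfrak G$ be the σ-algebra generated by the marks of $\{y^{(j)}_i\}$ and by all its block objects except the arrangements $(u_i)$.

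The first term of (22) has mean zero, and $\sum_rW_r=0$. Hence, on $\Omega_j$,

$$E\{Y_n(A)\mid\mathfrak G\}=2^{-j}n^{-1/2}\Big\{N\kappa\varepsilon_0\int_0^\delta H(y)\,dy-\mu D\sum_{r=1}^R\int_A\Delta(y-T_r)\,dy\Big\}.$$

By (20), the second term in the braces is at most $2\mu N\le N\kappa$ in absolute value. For the first term,

$$\int_0^\delta H(y)\,dy=\sum_{\nu=1}^{M-1}\Big(1-\frac\nu M\Big)\frac{1-\cos2\pi\nu\delta}{\pi\nu}\ge\frac1{2\pi}\sum_{M^{1/2}\le\nu\le M/2}\frac{1-\cos2\pi\nu\delta}{\nu}\ge\frac{\Lambda}{4\pi}-K .$$

The last step is partial summation, since the partial sums of $\cos2\pi\nu\delta$ are $O(M^{1/2})$. By (20) and (28), there is therefore an absolute constant $c_0>0$ such that, on $\Omega_j$,

$$|E\{Y_n(A)\mid\mathfrak G\}|\ge c_0\,2^{-j}q^{-1/2}\lambda\Lambda=c_0\Lambda^\gamma .\tag{30}$$

It remains to bound the conditional variance on $\Omega_j$. Given $\mathfrak G$, each $x_i$ has density at most $2$. The other sequences $\{y_i^{(j')}\}$ are independent of $\mathfrak G$, and their terms are uniform and pairwise independent. So for $i\ne i'$, the conditional covariance of $I(x_i\in A)$ and $I(x_{i'}\in A)$ vanishes unless $i,i'$ belong to one segment of the block. In that case, with $a(u)=\int_A\Delta(y-u)\,dy$, it equals

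$$2^{-2j}\lambda^2E\{a(u_i)a(u_{i'})\mid\mathfrak G\}=-\frac{2^{-2j}\lambda^2}{D(D-1)}\sum_ua(u)^2\le0 ,$$

because $\sum_ua(u)=0$. Thus $\operatorname{Var}\{Y_n(A)\mid\mathfrak G\}\le2\delta$ on $\Omega_j$.

By (30) and Chebyshev's inequality, for all large $j$,

$$P\big(w(Y_{n_j},\delta_j)\ge\tfrac12c_0\Lambda_j^\gamma\big)\ge2^{-10}.$$

Since $q_j\le\Lambda_j^2$, we have $\log n_j\le K\Lambda_j$, and (6) follows.

If $\{Y_n\}$ were tight, then by (ii) it would converge weakly to the Brownian bridge. That limit has continuous paths, so $w(Y_{n_j},\delta_j)$ would tend to zero in probability, contrary to (6). This proves (iii) and completes the proofs of Theorems 2 and 3. ∎
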